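# LINEAR CORRELATION OVERFITS LEAST: FIRST-ORDER SELECTION BIAS OF LIPSCHITZ INDICES UNDER ARBITRARY GAUSSIAN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free variable selection maximizes a nonlinear index, such as the profile correlation, over many dependent projections of the predictors. This article studies how large the maximum is when the projections are noise. We prove a comparison theorem for Gaussian predictors with any covariance matrix, any family of one-dimensional projections, any sample size and any 1-Lipschitz index. Let $W$ be the expected maximum of a standardized linear index over the family. Then the expected maximum of the given index is at least its own null quantile at normal score $W$, up to an error that is $o(W)$ uniformly as $W\to\infty$. The bound is sharp for every family and for every index. We also give a necessary and sufficient condition under which one effective number of tests calibrates all such indices to first order. As an application, we bound from below the largest spurious profile correlation when $W^2$ is proportional to the sample size, allowing proportionally many slices. Under our condition the bound is the exact limit.

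**Keywords:** variable selection; projection pursuit; sliced inverse regression; spurious correlation; Gaussian comparison inequality

## 1. Introduction

Most methods for high dimensional regression search through many combinations of predictors and report the one that fits best. The reported fit is inflated by the search, and the size of this selection bias is a long-standing question (Miller 1984). The question is hardest when the predictors are strongly correlated and the fit is measured by a nonlinear criterion. Both features are common in model-free variable selection.

Let $Y$ be a response and $X=(X_1,\dots,X_p)'$ a vector of predictors. The index model of Li (1991) states that

$$Y\perp X\mid B'X \tag{1}$$

for a matrix $B$ with few columns. Zhong, Zhang, Zhu and Liu (2012) introduced correlation pursuit (COP), which selects variables under (1) by increasing the profile correlation one predictor at a time. Jiang and Liu (2014) and Yu et al. (2016) developed related procedures.

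Theorem 3.2 of Zhong et al. (2012) gives the null limit of the best addition statistic for Gaussian predictors. With one direction, the limit is the maximum of correlated squared normal variables, exactly as in linear regression. That theorem concerns one step, finitely many candidates and a fixed slicing scheme, and its authors turn to cross-validation to set their thresholds. It leaves a basic question open. What does the selection bias of linear correlation say about that of a nonlinear index when the search is large?

Existing answers restrict the size of the search, the design or the index. Fan et al. (2018) and Fan and Zhou (2016) treat correlated designs when the subset size is a small power of the sample size, so that the index can be linearized. Cai et al. (2021) and Dong et al. (2026) study sparse eigenvalues for independent predictors. For projection pursuit over the whole sphere, the attainable distributions have been studied by Diaconis and Freedman (1984), Bickel et al. (2018), Montanari and Zhou (2022, 2024) and Huang et al. (2026).

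Two general inequalities are closer to our work. Gordon (1988) gives an upper bound for arbitrary families of projections, but the standard converse requires convexity (Thrampoulidis et al. 2015). Neeman (2014), extending Borell (1985) and Isaksson and Mossel (2012), proved that half-spaces maximize the probability that several Gaussian vectors all fall in sets of given measures. This yields a lower bound for an arbitrary index, provided that no two projections are negatively correlated. Subset search violates this proviso, and without it the exact inequality is false.

In this article, we show that for Lipschitz indices the comparison holds to first order with no restriction on the correlations. On the scale of nominal significance, no such index overfits less than the linear one. The proof has three parts. We keep the remainder in Neeman's interpolation, control it by Talagrand's positivity principle from spin glass theory, and thin the family so that the error depends only on its Gaussian width. We then characterize the families on which all Lipschitz indices overfit equally. In particular, the Bonferroni correction for sparse subset search is first-order exact for all of them if and only if it is so for linear correlation.

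Section 2 formulates the problem, and Section 3 states the general results. Section 4 applies them to the profile correlation, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Projection Indices and Selection Bias

### 2.1. Profile Correlation and Subset Search

Suppose that $X$ is multivariate normal with a positive definite covariance matrix $\Sigma$, and that $(\mathbf X,\mathbf Y)$ consists of $n$ independent observations. Divide the observations into $H\ge2$ nonempty slices according to $\mathbf Y$. Let $P$ be the orthogonal projection onto the centered vectors in $\mathbb R^n$ that are constant on slices. For a set $\mathscr A$ of predictors, the first squared sample profile correlation is

$$\hat\lambda^{\mathscr A}=\max_{v\neq0}\ \frac{v'Pv}{v'v}, \tag{2}$$

where $v$ ranges over the span of the centered columns of $\mathbf X_{\mathscr A}$. We put $\hat\lambda^{\varnothing}=0$.

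Fix $\mathscr A$ and consider the null hypothesis $H_0: Y\perp X_{\mathscr A^c}\mid X_{\mathscr A}$. Under $H_0$, the $d=p-|\mathscr A|$ residuals $X_t-E(X_t\mid X_{\mathscr A})$, $t\notin\mathscr A$, are jointly independent of $(Y,X_{\mathscr A})$. Let $U$ be their correlation matrix. Their standardized data matrix can be written as $GU^{1/2}$, where $G$ is an $n\times d$ matrix of independent $N(0,1)$ variables. The standardized combinations of at most $s$ residuals are the vectors $G\theta$ with $\theta$ in

$$T_s=\{U^{1/2}\eta:\ \eta'U\eta=1,\ \eta\text{ has at most }s\text{ nonzero entries}\}. \tag{3}$$

Let $\hat\lambda(z)$ be the value of (2) after the column $z$ is appended to $\mathbf X_{\mathscr A}$. Then

$$\max_{S\subseteq\mathscr A^c,\ |S|=s}\hat\lambda^{\mathscr A\cup S}=\sup_{\theta\in T_s}\hat\lambda(G\theta). \tag{4}$$

Given $(\mathbf Y,\mathbf X_{\mathscr A})$, the right side is the maximum of a fixed nonlinear function over a family of Gaussian projections.

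### 2.2. General Indices

Let $T$ be any nonempty set of unit vectors in $\mathbb R^d$. An *index* is a function $F:\mathbb R^n\to\mathbb R$ with $|F(z)-F(\tilde z)|\le\|z-\tilde z\|$. It may depend on anything that is independent of $G$, including the response. For example, $\sup_{f\in\mathcal F}n^{-1/2}\sum_i f(Y_i,z_i)$ is an index whenever it is finite and each $f$ is 1-Lipschitz in its second argument. An index may therefore involve an optimization over links or transformations. The profile correlation itself will be handled through distances to sets.

Let $g\sim N(0,I_d)$ and $Z\sim\gamma_n=N(0,I_n)$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Define

$$M(F,T)=E\sup_{\theta\in T}F(G\theta),\qquad w(T)=E\sup_{\theta\in T}g'\theta,$$

$$F^*(y)=\inf\{r:\ \Pr(F(Z)\le r)\ge\Phi(y)\}.$$

The Gaussian width $w(T)$ equals $M(F,T)$ for a linear index $F(z)=e'z$ with $\|e\|=1$. The number $F^*(y)$ is the critical value of $F$ at level $1-\Phi(y)$ for a single projection chosen in advance. Thus $w(T)$ involves only the design and $F^*$ involves only the index.

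By the Gaussian isoperimetric inequality, the nondecreasing function $F^*$ is 1-Lipschitz. By Gaussian concentration,

$$\Pr\Big\{\big|\sup_{\theta\in T}F(G\theta)-M(F,T)\big|>x\Big\}\le2e^{-x^2/2}, \tag{5}$$

so it suffices to study $M(F,T)$.

## 3. Theoretical Properties

### 3.1. Comparison with the linear index

**Theorem 3.1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that for all $n$ and $d$, every nonempty set $T$ of unit vectors in $\mathbb R^d$ and every 1-Lipschitz $F:\mathbb R^n\to\mathbb R$,*

$$M(F,T)\ \ge\ F^*\{w(T)\}-\epsilon\,w(T)-C_\epsilon. \tag{6}$$

In words, suppose that a search drives a linear statistic to the normal score $W$. Then it drives every index to a nominal $p$-value of $1-\Phi(W)$ or smaller, apart from a change of $o(W)$ in the value of the index.

The bound is sharp in two senses. For every $T$, a linear index has $M(F,T)=F^*\{w(T)\}$. For every $F$, an orthonormal family has $M(F,T)=EF^*(\max_T g'\theta)$, which is within 1 of $F^*\{w(T)\}$. Hence, to first order, linear indices overfit least on a given design, and independent candidates overfit least among designs of a given width.

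The theorem is a converse to Gordon's inequality that needs no convexity. That inequality bounds $M(F,T)$ from above, up to an additive constant, by $E\sup_{\|h\|\le w(T)}F(Z+h)$. The two bounds are the two sides of the isoperimetric inequality, and every search lies between them to first order.

One cannot obtain (6) by applying Neeman's theorem to a nonnegatively correlated subfamily. Such a subfamily has diameter at most $\sqrt2$, so its width is at most $\sqrt{d/2}$. The whole sphere has width close to $\sqrt d$.

For finite families, the index may also vary with the direction.

**Theorem 3.2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that for all unit vectors $\theta_1,\dots,\theta_k$ and all 1-Lipschitz functions $F_1,\dots,F_k$ on $\mathbb R^n$,*

$$E\max_iF_i(G\theta_i)\ \ge\ E\max_iF_i^*(g'\theta_i)-\epsilon\sqrt{\log k}-C_\epsilon. \tag{7}$$

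This version allows penalties, and it applies under model (1) without a null hypothesis. Take $X$ centered and $B'\Sigma B=I$. For a direction with $\eta'\Sigma\eta=1$ and $r=B'\Sigma\eta$, we have $\mathbf X\eta=\mathbf XBr+(1-\|r\|^2)^{1/2}G\theta$ for a unit vector $\theta$, where $G$ is independent of $(\mathbf Y,\mathbf XB)$. The signal $\mathbf XBr$ can then be absorbed into the index for that direction.

### 3.2. Existence of an effective number of tests

Dependent searches are often calibrated as if they consisted of some effective number of independent tests (Cheverud 2001). In our notation, such a number exists if $M(F,T)$ is close to $F^*(y)$ for one $y$ and all $F$.

Let $\mathbb B(\theta,\delta)$ denote the open ball with center $\theta$ and radius $\delta$. Let $N(T,\delta)$ be the smallest number of such balls, centered in $T$, that cover $T$. Put

$$\ell(T,\delta)=\sup_{\theta\in T}w\{T\cap\mathbb B(\theta,\delta)\}.$$

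Consider a sequence of families $T^{(m)}$ with $W_m=w(T^{(m)})\to\infty$.

**Condition 1 (Entropy Condition):** For every $\delta>0$, $\limsup_m 2\log N(T^{(m)},\delta)/W_m^2\le1$.

**Condition 2 (Local Width Condition):** $\lim_{\delta\to0}\limsup_m\ell(T^{(m)},\delta)/W_m=0$.

Condition 1 says that the linear index gains as much as it would if all distinguishable candidates were independent. Condition 2 says that it gains little from nearly identical candidates.

**Theorem 3.3.** *Suppose that $W_m\to\infty$. There exist numbers $y_m$ such that*

$$\sup_{n}\ \sup_{F}\ \big|M(F,T^{(m)})-F^*(y_m)\big|=o(W_m), \tag{8}$$

*where $F$ ranges over the 1-Lipschitz functions on $\mathbb R^n$, if and only if Conditions 1 and 2 hold. In that case one can take $y_m=W_m$.*

For subset search, the Bonferroni correction corresponds to first order to $y=\sqrt{2b}$, where $b=\log\binom ds$.

**Corollary 3.1.** *Let $d/s\to\infty$, and let the correlation matrix $U$ in (3) be arbitrary. Then*

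$$\sup_n\sup_F\big|M(F,T_s)-F^*(\sqrt{2b})\big|=o(\sqrt b)$$

*if and only if $w(T_s)^2/(2b)\to1$, in which case Conditions 1 and 2 hold. A sufficient condition is $\log\lambda_{\max}(U)=o\{\log(d/s)\}$.*

The conditions can fail for simple designs. Take $s=1$ and $m$ independent groups of $m$ predictors, with correlation $0.95$ within groups. Bounding the common and the individual components separately gives

$$w(T_1)^2/2\le\{(\sqrt{0.95}+\sqrt{0.1})^2+o(1)\}\log m<1.7\log m$$

for large $m$, whereas $\log N(T_1,0.1)\ge2\log m$. For this design, no single effective number of tests serves all indices.

### 3.3. Attainable projections

Taking $F$ to be minus the distance to a set gives a geometric form of the two main theorems.

**Corollary 3.2.** *Let $T=T^{(n)}$ satisfy $w(T)^2/n\to\omega\in(0,\infty)$, and let $E_n\subseteq\mathbb R^n$ be Borel sets.*

*(a) If $\liminf n^{-1}\log\gamma_n(E_n)\ge-\omega/2$, then $\inf_{\theta\in T}\mathrm{dist}(G\theta,E_n)=o_P(\sqrt n)$.*

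*(b) Assume Conditions 1 and 2. If $\limsup n^{-1}\log\gamma_n\{z:\mathrm{dist}(z,E_n)\le\epsilon\sqrt n\}<-\omega/2$ for some $\epsilon>0$, then with probability tending to one no $\theta\in T$ has $G\theta\in E_n$.*

For instance, $T=\{\pm d^{-1/2}\}^d$ has $w(T)^2=2d/\pi$. Let $A\subset\mathbb R$ be any Borel set with $0<\gamma_1(A)<1$, and let $n/d\to\alpha$ with $0<\alpha\le1/[\pi\log\{1/\gamma_1(A)\}]$. Then some $\theta\in T$ puts $G\theta$ within $o_P(\sqrt n)$ of $A^n$.

We next ask which scatterplots a search can produce from noise. Let $Y_1,Y_2,\dots$ be independent with law $P_Y$, and independent of $G$. Let $\hat\mu_z$ be the empirical law of the pairs $(Y_i,z_i)$, $i\le n$, and let $d_{BL}$ be the bounded Lipschitz metric. With KL denoting relative entropy, put

$$\mathcal K_\omega=\{\mu:\ \mu\text{ has first marginal }P_Y,\ \ \mathrm{KL}(\mu\,\|\,P_Y\otimes\gamma_1)\le\omega/2\}.$$

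**Corollary 3.3.** *Let $w(T)^2/n\to\omega\in(0,\infty)$. For every $\mu\in\mathcal K_\omega$, we have $\inf_{\theta\in T}d_{BL}(\hat\mu_{G\theta},\mu)\to0$ in probability. The radius $\omega/2$ cannot be increased for any such sequence of families. Under Conditions 1 and 2, also $\sup_{\theta\in T}d_{BL}(\hat\mu_{G\theta},\mathcal K_\omega)\to0$ in probability.*

The largest relative entropy ball around the null law that a search can fill is therefore determined by the width alone.

## 4. Implications for Correlation Pursuit

### 4.1. The largest spurious profile correlation

We return to (4). For $\kappa\in[0,1)$, define

$$I(\lambda)=-\kappa\log\lambda-(1-\kappa)\log(1-\lambda),$$

omitting the first term if $\kappa=0$. This function increases to infinity on $[\kappa,1)$.

**Theorem 4.1.** *Assume that $X$ is multivariate normal with a positive definite covariance matrix and that $H_0$ holds for a nonrandom set $\mathscr A$. Suppose that $|\mathscr A|=o(n)$, $H/n\to\kappa\in[0,1)$, $w(T_s)^2/n\to\omega\in(0,\infty)$, and $\hat\lambda^{\mathscr A}\to\lambda_{\mathscr A}\in[0,1)$ in probability. Put $\lambda_0=\max(\lambda_{\mathscr A},\kappa)$, and let $\lambda_*\in(\lambda_0,1)$ solve*

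$$I(\lambda_*)-I(\lambda_0)=\omega. \tag{9}$$

*Then $\max_{|S|=s}\hat\lambda^{\mathscr A\cup S}\ge\lambda_*-o_P(1)$. If $T_s$ satisfies Conditions 1 and 2, the maximum converges in probability to $\lambda_*$.*

Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, as in Condition 5 of Zhong et al. (2012), and that $d/s\to\infty$. Then $\lambda_{\max}(U)$ is bounded. By Corollary 3.1, the limit is $\lambda_*$ with $\omega=\lim2s\log(d/s)/n$.

In general the inequality can be strict. If $\mathscr A$ is empty, $H=2$ and $s=d$ with $d/n\to\omega<1$, the maximum is an ordinary $R^2$. It tends to $\omega$, while $\lambda_*=1-e^{-\omega}$.

### 4.2. Thresholds and the choice of *H*

Equation (9) shows that a gain in profile correlation should be measured by

$$n\{I(\hat\lambda^{\mathscr A\cup S})-I(\lambda_0)\}.$$

In the setting of Theorem 4.1, any threshold below $(1-\epsilon)w(T_s)^2$ is exceeded by some set of irrelevant predictors with probability tending to one, whatever the covariance. Under Conditions 1 and 2, the threshold $(1+\epsilon)w(T_s)^2$ on upward gains protects against every method of choosing $s$ predictors, stepwise or not. The derivative of $I$ is $(1-\kappa/\lambda)/(1-\lambda)$. The factor $1/(1-\lambda)$ is the standardization used in the COP statistic, and $1-\kappa/\lambda$ corrects it for fine slicing.

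The correction matters at the slice sizes used in practice. Let $\mathscr A$ be empty and $\omega=0.1$. A fixed number of slices gives $\lambda_*\approx0.095$. With 20 observations per slice, the smallest size suggested by Zhong et al. (2012), we get $\lambda_*\approx0.21$.

## 5. Discussion

For Gaussian predictors, the selection bias of linear correlation is a first-order lower bound for that of every Lipschitz index. Conditions 1 and 2 describe exactly when it is the common value. When they fail, a calibration borrowed from linear regression is too liberal for some indices, and it is never conservative to first order.

The results have several limits. The constant $C_\epsilon$ is not explicit, and we do not know whether the error in (6) can be replaced by an absolute constant. We treat one projection at a time, so the statistics that combine several profile correlations are not covered. The lower bounds concern the maximum over the whole family and do not say that a greedy path attains it. Finally, the proofs use normality throughout.

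## Appendix

The letters $c$ and $C$ denote positive absolute constants. Besides the Sudakov–Fernique inequality, we use the following standard facts; see Chapters 5, 7 and 8 of Vershynin (2018).

**(F1)** An $r$-Lipschitz function of a standard normal vector has variance at most $r^2$. The maximum of $N$ centered functions of this kind has mean at most $r\sqrt{2\log N}$.

**(F2)** A set of $N$ points with mutual distances at least $a$ has width at least $ca\sqrt{\log N}$. The maximum of $N$ independent $N(0,1)$ variables has mean at least $\sqrt{2\log N}-C$.

**(F3)** Suppose that a continuous process satisfies $E\exp\{t(\zeta_\theta-\zeta_\vartheta)\}\le\exp(2t^2\|\theta-\vartheta\|^2)$ for all real $t$ and all $\theta,\vartheta\in S$. By generic chaining and the majorizing measure theorem, its oscillation on $S$ is at most $C\{w(S)+x\,\mathrm{diam}(S)\}$ with probability at least $1-2e^{-x^2}$.

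### A.1 PROOF OF THEOREMS 3.1 AND 3.2

We need four lemmas. The first is the computation of Neeman (2014) with its remainder retained, written in Brownian form in the spirit of Eldan (2015).

Let $\theta_1,\dots,\theta_k$ be linearly independent unit vectors. Put $\rho_{ij}=\theta_i'\theta_j$ and $\rho_{ij}^-=\max(-\rho_{ij},0)$, and define

$$J(v)=\Pr(g'\theta_i\le v_i\text{ for all }i).$$

Subscripts on $J$ denote partial derivatives. The functions $J_i$, and $J_{ij}$ for $i\ne j$, are nonnegative and bounded. Let $G_t$ be an $n\times d$ matrix of independent standard Brownian motions with $G_1=G$.

**Lemma A.1.** *Let $A_i\subset\mathbb R^n$ be Borel sets with $0<\gamma_n(A_i)<1$, and put $v_i(t)=\Phi^{-1}\{\Pr(G\theta_i\in A_i\mid G_t)\}$. Then*

$$\Pr(G\theta_i\in A_i\text{ for all }i)\le J\{v(0)\}+\int_0^1\frac1{1-t}\sum_{i\ne j}\rho_{ij}^-\,EJ_{ij}\{v(t)\}\,dt.$$

*Proof.* For $t<1$, $v_i(t)$ is the value at $x=G_t\theta_i$ of the smooth function $\Phi^{-1}\{\Pr(x+\sqrt{1-t}\,Z\in A_i)\}$. Let $a_i$ be its gradient in $x$ at that point. Among sets of given measure, a half-space maximizes $E(e'Z\,1_{Z\in A})$. Hence $\|E(Z1_{Z\in A})\|\le\varphi[\Phi^{-1}\{\gamma_n(A)\}]$ for every $A$, which gives $\|a_i\|\le(1-t)^{-1/2}$.

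Since $\Phi(v_i)$ is a martingale, Itô's formula gives

$$dv_i=a_i'\,dG_t\,\theta_i+\tfrac12v_i\|a_i\|^2dt,\qquad d\langle v_i,v_j\rangle=\rho_{ij}\,a_i'a_j\,dt.$$

The density $f$ of $(g'\theta_i)_{i\le k}$ satisfies $\sum_j\rho_{ij}\partial_jf(x)=-x_if(x)$. Integrating over the face $\{x_i=v_i,\ x_l\le v_l\text{ for }l\ne i\}$ gives $v_iJ_i=-\sum_j\rho_{ij}J_{ij}$. The drift of $J\{v(t)\}$ is therefore

$$\tfrac12\sum_{i,j}\rho_{ij}J_{ij}\,(a_i'a_j-\|a_i\|^2)=-\tfrac14\sum_{i\ne j}\rho_{ij}J_{ij}\|a_i-a_j\|^2\le\frac1{1-t}\sum_{i\ne j}\rho_{ij}^-J_{ij}.$$

The stochastic integral has a bounded integrand on $[0,t]$ for each $t<1$, so it has mean zero. As $t\uparrow1$, martingale convergence gives $\Phi\{v_i(t)\}\to1_{G\theta_i\in A_i}$ almost surely. Thus $J\{v(t)\}$ converges to the product of these indicators, and bounded convergence completes the proof. ∎

The second lemma is Talagrand's positivity principle, in the dimension-free form of Panchenko (2007, Theorem 1). Talagrand (2011) uses the principle to remove negative overlaps from Guerra's interpolation, and we borrow that idea.

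**Lemma A.2.** *Let $g_1,g_2,\dots$ be independent centered Gaussian processes on the unit sphere with $Eg_j(u)g_j(\tilde u)=(u'\tilde u)^j$. Let $x_1,x_2,\dots$ be independent of them and independent uniform on $[0,1]$. For every $\delta>0$ there is $L=L(\delta)>0$, not depending on the dimension, such that $\pi(u)=L\sum_j2^{-j}x_jg_j(u)$ has the following property. For every probability measure $\nu$ on the sphere, the random probability measure $\nu_\pi(du)\propto e^{\pi(u)}\nu(du)$ satisfies*

$$E\,\nu_\pi^{\otimes2}\{(u,\tilde u):u'\tilde u\le-\delta\}\le\delta.$$

Note that $E\pi(u)=0$ and $Ee^{\pi(u)}\le e^{L^2/2}$.

**Lemma A.3.** *Let $0<\delta\le1/2$. Suppose that each of the unit vectors $\theta_1,\dots,\theta_k$ lies at distance less than $\delta$ from one of the unit vectors $u_1,\dots,u_N$. Then, for 1-Lipschitz $F_1,\dots,F_k$,*

$$E\max_iF_i(G\theta_i)\ge E\max_iF_i^*(g'\theta_i)-4\big[\delta\{\log N+L(\delta)^2/2\}\big]^{1/2}.$$

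*Proof. Step 1: regularization.* Replace $\theta_i$ by $\sqrt{1-\alpha^2}\,\theta_i+\alpha e_i$, where the $e_i$ are new orthonormal directions. Replace $F_i$ by the 1-Lipschitz function $\sqrt{1-\alpha^2}\,F_i(z)+\alpha z_{n+1}$ on $\mathbb R^{n+1}$. The hypothesis persists for small $\alpha$. Both expectations converge to their original values as $\alpha\to0$, because the quantile functions converge pointwise and are all 1-Lipschitz. We may thus assume that the $\theta_i$ are linearly independent, and that $F_i(x+\sqrt{1-t}\,Z)$ has a smooth positive density for all $x$ and all $t<1$.

*Step 2: random thresholds.* Assign each $i$ to a cell $c(i)$ with $\|\theta_i-u_{c(i)}\|<\delta$, and discard empty cells. Then $\rho_{ij}\ge u_{c(i)}'u_{c(j)}-2\delta$. So $\rho_{ij}^-=0$ within a cell, and for $i$ in cell $a$ and $j$ in cell $b\ne a$,

$$\rho_{ij}^-\le e_{ab}:=3\delta+1\{u_a'u_b\le-\delta\}.$$

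Let $\Gamma_a$ be independent variables with $\Pr(\Gamma_a\le x)=\exp(-e^{-x})$. Take $\Gamma$, $\pi$, $g$ and $(G_t)$ mutually independent. For $\tau>0$, put $D_a=\{\Gamma_a+\pi(u_a)\}/\tau$ and

$$\Xi=\max_i\{F_i(G\theta_i)+D_{c(i)}\},\qquad \Xi^*=\max_i\{F_i^*(g'\theta_i)+D_{c(i)}\}.$$

For fixed numbers $y_a$, max-stability of the Gumbel law gives

$$E\max_a(y_a+D_a)-\frac{E\Gamma_1}\tau=\frac1\tau E\log\sum_ae^{\tau y_a+\pi(u_a)}.$$

This is at least $\max_ay_a$. By Jensen's inequality it is at most $\max_ay_a+(\log N+L^2/2)/\tau$. It therefore suffices to prove

$$E\Xi^*-E\Xi\le4\tau\delta, \tag{10}$$

since minimizing $4\tau\delta+(\log N+L^2/2)/\tau$ over $\tau$ then gives the lemma.

*Step 3: the remainder.* We have

$$E\Xi^*-E\Xi=\int_{\mathbb R}\{\Pr(\Xi\le r)-\Pr(\Xi^*\le r)\}\,dr.$$

Given $D$, apply Lemma A.1 with $A_i=\{F_i\le r-D_{c(i)}\}$. Its term $J\{v(0)\}$ equals $\Pr(\Xi^*\le r\mid D)$. By Tonelli's theorem,

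$$E\Xi^*-E\Xi\le\int_0^1E\int_{\mathbb R}\frac1{1-t}\sum_{i\ne j}\rho_{ij}^-J_{ij}\{v(t)\}\,dr\,dt. \tag{11}$$

Fix $t<1$ and condition on $G_t$ and $\pi$. Define

$$V_i(y)=\Phi^{-1}\big[\Pr\nolimits_Z\{F_i(G_t\theta_i+\sqrt{1-t}\,Z)\le y\}\big],$$

so that $v_i(t)=V_i(r-D_{c(i)})$. The function $V_i$ is a smooth increasing bijection of $\mathbb R$. Its inverse is the quantile function, on the normal scale, of a $\sqrt{1-t}$-Lipschitz function of $Z$. By isoperimetry, $V_i'\ge(1-t)^{-1/2}$.

Put $R_a=\max_{c(i)=a}V_i^{-1}(g'\theta_i)$. The joint distribution function of the $R_a$ is

$$\Lambda(y)=J\{V_1(y_{c(1)}),\dots,V_k(y_{c(k)})\}.$$

For $a\ne b$, the chain rule gives

$$\partial_a\partial_b\Lambda=\sum_{c(i)=a,\ c(j)=b}J_{ij}V_i'V_j'\ \ge\ \frac1{1-t}\sum_{c(i)=a,\ c(j)=b}J_{ij}.$$

So the innermost integrand of (11) is at most $\sum_{a\ne b}e_{ab}\,\partial_a\partial_b\Lambda(r\mathbf 1-D)$.

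*Step 4: averaging.* Let $q_a=\exp\{\tau R_a+\pi(u_a)\}$ and $q_+=\sum_aq_a$. Then

$$E_\Gamma\Lambda(y-D)=E_g\exp\Big(-\sum_aq_ae^{-\tau y_a}\Big).$$

The function inside $E_g$ has uniformly bounded first and second derivatives in $y$. The mixed second differences of the distribution function $\Lambda$ are nonnegative. Fatou's lemma, applied to the difference quotients, thus gives

$$E_\Gamma\,\partial_a\partial_b\Lambda(r\mathbf 1-D)\le\tau^2E_g\big\{q_aq_b\,e^{-2\tau r}\exp(-q_+e^{-\tau r})\big\}.$$

The integral of the right side over $r$ is $\tau E_g(q_aq_b/q_+^2)$. The integrand in $t$ of (11) is therefore at most

$$\tau\,E\sum_{a\ne b}e_{ab}\,q_aq_b/q_+^2 .$$

The variables $R_a$ depend only on $(G_t,g)$, so they are independent of $\pi$. Condition on them and apply Lemma A.2 to the measure with mass proportional to $e^{\tau R_a}$ at $u_a$. The last display is then at most $\tau(3\delta+\delta)$, which proves (10). ∎

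Theorem 3.2 follows by taking $N=k$, $u_i=\theta_i$ and $\delta=\min(\epsilon^2/16,1/2)$.

For Theorem 3.1 we need $\delta\log N$ to be small compared with $w(T)^2$, whereas (F2) gives only $\delta^2\log N\le Cw(T)^2$. The last lemma closes this gap by discarding part of $T$. Its counting step is the refined Sudakov argument from the proof of the majorizing measure theorem (Talagrand 2014).

**Lemma A.4.** *For every sufficiently small $\alpha>0$ there is a finite set $\mathcal D_\alpha\subset(0,1/2]$ with the following property. For every nonempty set $T$ of unit vectors, with $W=w(T)$, there are $\delta\in\mathcal D_\alpha$ and a finite $\mathcal N\subseteq T$ such that $\tilde T=\bigcup_{u\in\mathcal N}T\cap\mathbb B(u,\delta)$ satisfies*

$$w(\tilde T)\ge(1-C\alpha)W-\sqrt{2\log\lceil1/\alpha\rceil},\qquad\delta\log|\mathcal N|\le C\alpha^2W^2.$$

*Proof.* Write $w(\theta,r)=w\{T\cap\mathbb B(\theta,r)\}$, which lies in $[0,W]$ for $\theta\in T$. Let $r_0=1$ and $r_{j+1}=\alpha^2r_j^2$, and let $\mathcal D_\alpha=\{r_1,\dots,r_{\lceil1/\alpha\rceil}\}$. By telescoping, each $\theta\in T$ has some $j<\lceil1/\alpha\rceil$ with

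$$w(\theta,r_j)-w(\theta,r_{j+1})\le\alpha W. \tag{12}$$

By (F1), there is one $j$ for which the set $S$ of points satisfying (12) has $w(S)\ge W-\sqrt{2\log\lceil1/\alpha\rceil}$. Put $R=r_j$, $a=\alpha R$ and $\delta=r_{j+1}=a^2$. Let $\mathcal N$ be a maximal subset of $S$ with mutual distances at least $a$.

For $u\in T$ and $r>0$, we can write

$$\sup_{\theta\in T\cap\mathbb B(u,r)}g'\theta=g'u+w(u,r)+\zeta_{u,r}, \tag{13}$$

where $\zeta_{u,r}$ is a centered $r$-Lipschitz function of $g$.

We first count $\mathcal N$. By (F2), $T$ is covered by at most $\exp(CW^2/R^2)$ balls of radius $R/4$. Suppose that $u_1,\dots,u_m\in\mathcal N$ lie in one of them, and number them so that $w(u_1,\delta)$ is smallest. All the balls $\mathbb B(u_l,\delta)$ lie in $\mathbb B(u_1,R)$. By (12), (13), (F1) and (F2),

$$w(u_1,\delta)+\alpha W\ge w(u_1,R)\ge ca\sqrt{\log m}+w(u_1,\delta)-\delta\sqrt{2\log m}.$$

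Since $\delta\le\alpha a$ and $\alpha$ is small, this gives $\log m\le CW^2/R^2$. Hence $\log|\mathcal N|\le CW^2/R^2$, which is the second assertion.

For $r\in\{a,\delta\}$, (13) and (F1) show that the width of $\bigcup_{u\in\mathcal N}T\cap\mathbb B(u,r)$ differs from $E\max_{u\in\mathcal N}\{g'u+w(u,r)\}$ by at most $a\sqrt{2\log|\mathcal N|}\le C\alpha W$. By (12), these two expectations differ by at most $\alpha W$. The union for $r=a$ contains $S$, and the union for $r=\delta$ is $\tilde T$. Thus $w(\tilde T)\ge w(S)-C\alpha W$. ∎

To prove Theorem 3.1, apply Lemma A.3, with all $F_i=F$, to finite sets increasing to a dense subset of $\tilde T$. This gives

$$M(F,T)\ge M(F,\tilde T)\ge EF^*\Big(\sup_{\theta\in\tilde T}g'\theta\Big)-C\alpha W-2\max_{\delta\in\mathcal D_\alpha}L(\delta).$$

Since $F^*$ is 1-Lipschitz and the supremum has variance at most 1, the expectation on the right is at least $F^*(W)-\{W-w(\tilde T)\}-1$. Insert the bound on $w(\tilde T)$ and take $\alpha$ to be a small multiple of $\min(\epsilon,1)$. ∎

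### A.2 PROOF OF THEOREM 3.3

*Sufficiency.* Theorem 3.1 gives the lower bound. For the upper bound, we use the rotation argument of Maurey and Pisier (Pisier 1986). Join two unit vectors $\theta$ and $\vartheta$ by a unit speed great circle arc $\theta(r)$ of length $l\le(\pi/2)\|\theta-\vartheta\|$, increasing $d$ if necessary. At each $r$, the vectors $G\theta(r)$ and $G\dot\theta(r)$ are independent and standard normal. For smooth $F$, Jensen's inequality gives

$$Ee^{t\{F(G\vartheta)-F(G\theta)\}}\le\frac1l\int_0^lE\exp\big[t\,l\,\nabla F\{G\theta(r)\}'G\dot\theta(r)\big]dr\le e^{t^2l^2/2}.$$

The bound extends to Lipschitz $F$ by approximation, so (F3) applies to $F(G\theta)$.

Cover $T$ by $N=N(T,\delta)$ balls with centers $u_a\in T$, and put $y=\sqrt{2\log N}$. Each $F(Gu_a)$ has the law of $F^*(\xi)$ with $\xi\sim N(0,1)$. Hence

$$E\max_aF(Gu_a)\le F^*(y)+N\,E(\xi-y)_+\le F^*(y)+1.$$

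Applying (F3) in each ball, with a union bound, yields

$$M(F,T)\le F^*(\sqrt{2\log N})+1+C\big\{\ell(T,\delta)+\delta\sqrt{\log(2N)}\big\}.$$

Under Condition 1, the first term is at most $F^*(W_m)+o(W_m)$ for each fixed $\delta$, uniformly in $n$ and $F$. Divide by $W_m$, let $m\to\infty$, and then let $\delta\to0$ using Condition 2.

*Necessity.* A linear index shows that $y_m=W_m+o(W_m)$. Since $F^*$ is 1-Lipschitz, (8) then holds with $y_m=W_m$. Denote its left side by $\Delta_m$. For $\nu>0$, consider the 1-Lipschitz functions

$$F_n(z)=\frac1{\nu\sqrt n}\sum_{i=1}^n\Big\{\cos(\nu z_i+\pi/4)-2^{-1/2}e^{-\nu^2/2}\Big\}.$$

Fix $m$ and a finite $S\subseteq T^{(m)}$, and let $n\to\infty$. By the central limit theorem, the vector $\{\sqrt2\,\nu F_n(G\theta)\}_{\theta\in S}$ converges in law to a centered Gaussian vector $\zeta$ with

$$E\zeta_\theta\zeta_\vartheta=e^{-\nu^2\|\theta-\vartheta\|^2/2}-e^{-\nu^2}.$$

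The second moments are bounded, so the expected maxima converge. Also $\sqrt2\,\nu F_n^*(W_m)\to(1-e^{-\nu^2})^{1/2}W_m$. It follows that

$$E\max_{\theta\in S}\zeta_\theta\le W_m+\sqrt2\,\nu\Delta_m,\qquad E(\zeta_\theta-\zeta_\vartheta)^2=2\big(1-e^{-\nu^2\|\theta-\vartheta\|^2/2}\big). \tag{14}$$

First let $S$ be a maximal subset with mutual distances at least $\delta$, so that $|S|\ge N(T^{(m)},\delta)$. Sudakov–Fernique comparison with independent variables gives

$$(1-e^{-\nu^2\delta^2/2})^{1/2}\Big\{\sqrt{2\log N(T^{(m)},\delta)}-C\Big\}\le W_m+\sqrt2\,\nu\Delta_m.$$

Letting $m\to\infty$ and then $\nu\to\infty$ proves Condition 1.

Next let $S$ lie in a ball of radius $\delta$, and take $\nu=1/\delta$. Since $1-e^{-x}\ge x/3$ on $[0,2]$, the increments in (14) are at least $\nu^2\|\theta-\vartheta\|^2/3$. Sudakov–Fernique comparison with $g'\theta$ gives $\ell(T^{(m)},\delta)\le\sqrt3\,\delta W_m+\sqrt6\,\Delta_m$. This proves Condition 2. ∎

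### A.3 PROOF OF COROLLARY 3.1

Necessity follows by taking $F$ linear. The set $T_s$ is a union of $\binom ds$ unit spheres in subspaces of dimension at most $s$. A volume bound and (F1) give

$$\log N(T_s,\delta)\le b+s\log(1+2/\delta),\qquad \ell(T_s,\delta)\le\delta(\sqrt{s+1}+\sqrt{2b}),\qquad w(T_s)\le\sqrt s+\sqrt{2b}.$$

Here $b\sim s\log(d/s)$, so $s=o(b)$. If $w(T_s)^2\sim2b$, Conditions 1 and 2 follow and Theorem 3.3 applies.

For the last assertion we use a theorem of Bourgain and Tzafriri (1991). For $0<\epsilon<1$, every $d\times d$ matrix $A$ with zero diagonal has a principal submatrix of order at least $c\epsilon^2d$ and operator norm at most $\epsilon\|A\|$. Applied to $U-I$, it gives at least $c\epsilon^2d/\lambda_{\max}(U)^2$ residuals whose correlation matrix has its spectrum in $[1-\epsilon,1+\epsilon]$.

From these, form $s$ disjoint blocks of equal size $k$, with $\log k\sim\log(d/s)$. Let $\eta$ range over the vectors with one entry $s^{-1/2}$ in each block and zeros elsewhere. Sudakov–Fernique comparison gives

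$$E\max_\eta g'U^{1/2}\eta\ge\sqrt{(1-\epsilon)s}\,(\sqrt{2\log k}-C).$$

Since $\|U^{1/2}\eta\|^2\le1+\epsilon$ and $T_s=-T_s$, the left side is at most $\sqrt{1+\epsilon}\,w(T_s)$. As $\epsilon$ is arbitrary, $w(T_s)^2\sim2b$. ∎

### A.4 PROOF OF COROLLARY 3.2

Let $F=-\mathrm{dist}(\cdot,E_n)$ and $W=w(T)$.

In (a), for each $\epsilon>0$ we eventually have $\gamma_n(E_n)>1-\Phi\{(1+\epsilon)W\}$. Then $F^*\{(1+\epsilon)W\}=0$, so $F^*(W)\ge-\epsilon W$. Theorem 3.1 gives $E\inf_\theta\mathrm{dist}(G\theta,E_n)\le2\epsilon W+C_\epsilon$.

In (b), we may assume that $E_n$ is nonempty. Its neighborhood eventually has measure less than $1-\Phi(W)$, so $F^*(W)\le-\epsilon\sqrt n$. Theorem 3.3 and (5) complete the proof. ∎

### A.5 PROOF OF COROLLARY 3.3

We condition on $Y_1,Y_2,\dots$ and use $d_{BL}(\hat\mu_z,\hat\mu_{\tilde z})\le\|z-\tilde z\|/\sqrt n$.

Let $\mu\in\mathcal K_\omega$ have density $f$ with respect to $P_Y\otimes\gamma_1$. Draw $z_i$ independently from $f(Y_i,\cdot)\,d\gamma_1$. Almost surely, $\hat\mu_z\to\mu$ and $n^{-1}\sum_i\log f(Y_i,z_i)$ converges to a limit that is at most $\omega/2$. By a change of measure, $E_n=\{z:d_{BL}(\hat\mu_z,\mu)\le\epsilon\}$ satisfies the hypothesis of Corollary 3.2(a) for almost every response sequence. This proves the first assertion.

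By Sudakov–Fernique comparison, $E\sup_\theta\|G\theta\|\le\sqrt n+w(T)$. So, with probability tending to one, the entries of $G\theta$ have uniformly bounded mean square. By (5), their mean is at most $\sqrt\omega+o_P(1)$, uniformly in $\theta$. Hence $P_Y\otimes N(a,1)$, whose relative entropy is $a^2/2$, cannot be approached if $a>\sqrt\omega$. This proves the second assertion.

For the third, fix $\epsilon>0$. Let $\mathcal C_\alpha$ be the closed set of laws at distance at least $\epsilon$ from $\mathcal K_\omega$ whose first marginal is within $\alpha$ of $P_Y$. The sets $\mathcal C_\alpha\cap\{\mathrm{KL}\le\omega/2+\alpha\}$ are compact and decrease to the empty set as $\alpha\downarrow0$. So one of them is empty. For this $\alpha$, Sanov's theorem gives

$$\Pr(\hat\mu_Z\in\mathcal C_\alpha)\le\exp\{-n(\omega/2+\alpha)+o(n)\}.$$

By Markov's inequality and the Borel–Cantelli lemma, the conditional probability given the responses is eventually at most $e^{-n(\omega+\alpha)/2}$, almost surely. The constraint on the first marginal also holds eventually. Corollary 3.2(b) now applies to $E_n=\{z:d_{BL}(\hat\mu_z,\mathcal K_\omega)\ge2\epsilon\}$. ∎

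### A.6 PROOF OF THEOREM 4.1

Condition on $(\mathbf Y,\mathbf X_{\mathscr A})$. By a subsequence argument, we may assume that $\hat\lambda^{\mathscr A}\to\lambda_{\mathscr A}$ deterministically. Fix $\lambda\in(\lambda_0,1)$. Let $\mathcal V$ be the span of the centered columns of $\mathbf X_{\mathscr A}$, and let $A$ be $P$ minus $\lambda$ times the identity, acting on centered vectors. For large $n$, $A$ is negative definite on $\mathcal V$. For centered $z$, define the quadratic form

$$Q(z)=\sup_{v\in\mathcal V}(z+v)'A(z+v),$$

and extend it to $\mathbb R^n$ by centering. Then $\hat\lambda(z)>\lambda$ if and only if $Q(z)>0$.

*The spectrum of $Q$.* The form $Q$ is $A$ plus a positive semidefinite form of rank $o(n)$. So it has the eigenvalue $1-\lambda$ with multiplicity $\kappa n+o(n)$ and the eigenvalue $-\lambda$ with multiplicity $(1-\kappa)n+o(n)$. No eigenvalue is below $-\lambda$, and the largest is at least $1-\lambda$.

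For $\mu>1-\lambda$ and a unit vector $v\in\mathcal V$ with $v'Pv=x$,

$$\sup_z\{(z+v)'A(z+v)-\mu\|z\|^2\}=\mu\Big\{\frac{(1-\lambda)x}{\mu-1+\lambda}-\frac{\lambda(1-x)}{\mu+\lambda}\Big\}.$$

This is nonpositive exactly when $\mu(\lambda-x)\ge\lambda(1-\lambda)$. The largest eigenvalue of $Q$ is therefore $\lambda(1-\lambda)/(\lambda-\hat\lambda^{\mathscr A})$. From now on, $\mu$ denotes its limit.

Put

$$\psi(t)=\kappa\log\{1-t(1-\lambda)\}+(1-\kappa)\log(1+t\lambda),\qquad t_0=\frac{\lambda-\lambda_0}{\lambda(1-\lambda)}\le\frac1\mu,$$

omitting the first term of $\psi$ if $\kappa=0$. Substitution gives $\psi(t_0)=I(\lambda)-I(\lambda_0)$ and $\psi'(t_0)\ge0$. If $\lambda_{\mathscr A}\ge\kappa$, then $t_0=1/\mu$. Otherwise $\psi'(t_0)=0$. In both cases $t_0\psi'(t_0)=\psi'(t_0)/\mu$.

*Lower bound.* Let $\lambda<\lambda_*$, so that $\psi(t_0)<\omega$. For small $\epsilon>0$, put $a=\{\psi'(t_0)+2\epsilon\}/\mu$. In an eigenbasis of $Q$, change $\gamma_n$ as follows.

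- Give one top coordinate the mean $\sqrt{an}$.
- Give the coordinates with eigenvalue $-\lambda$ the variance $1/(1+t_0\lambda)$.
- If $\kappa>0$, give the other coordinates with eigenvalue $1-\lambda$ the variance $1/\{1-t_0(1-\lambda)\}$.

Under the new law, $Q/n\to\mu a-\psi'(t_0)=2\epsilon$ in probability, and $\|z\|^2/n$ converges to a finite limit. The log likelihood ratio divided by $n$ converges to

$$\tfrac12\{\psi(t_0)-t_0\psi'(t_0)+a\}=\tfrac12\psi(t_0)+\epsilon/\mu<\omega/2.$$

So for a large constant $R$, the set $E_n=\{Q\ge\epsilon n,\ \|z\|\le R\sqrt n\}$ satisfies the hypothesis of Corollary 3.2(a). Since the spectrum of $Q$ is bounded, $Q>0$ at all points within $o(\sqrt n)$ of $E_n$. By (4), the maximum exceeds $\lambda$ with probability tending to one.

*Upper bound.* Let $\lambda>\lambda_*$. Choose $t\in(0,t_0)$ and $\epsilon>0$ with $\psi(t)-t\epsilon>\omega$. The description of the spectrum gives $Ee^{tQ(Z)/2}=\exp\{-n\psi(t)/2+o(n)\}$, and hence

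$$\gamma_n(Q\ge-\epsilon n)\le\exp[-n\{\psi(t)-t\epsilon\}/2+o(n)].$$

Choose $R$ with $\gamma_n(\|z\|>R\sqrt n)\le e^{-\omega n}$. For small $\epsilon'>0$, every point within $\epsilon'\sqrt n$ of $\{Q>0\}$ has $Q\ge-\epsilon n$ or $\|z\|>R\sqrt n$. Under Conditions 1 and 2, Corollary 3.2(b) and (4) show that the maximum is at most $\lambda$ with probability tending to one. ∎
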